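# On the large deviation structure of probability generating functions induced by reversible shock models

Claude

*Autonomous unpublished manuscript*

**Abstract:** When shocks move a device through an excursion of a reversible Markov chain, the number of shocks to failure has a generating function of the integral form studied by Roychoudhury and Bhattacharjee (2008). We determine, to exponential order, which members of their family arise in this way. Precisely, we characterize all pairs of large deviation rates, one for even and one for odd times, of the return time in a sequence of reversible chains, when time is proportional to the speed and the even rate is finite. The even rate is an arbitrary non-negative concave function. It determines an explicit two-parameter family of curves, and the possible odd rates are exactly the lower envelopes of subfamilies. Every possible pair is attained by random walks on cycles with one common vertex. The $k$-step return probabilities of reversible chains are characterized in the same sense.

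## 1. The problem

Roychoudhury and Bhattacharjee [11] asked when, for a probability measure $Q$,

$$
\phi(z)=\int_0^\infty \frac{yz}{1-z+yz}\,Q(dy) \tag{1.1}
$$

is the probability generating function (p.g.f.) of a positive integer valued random variable $J$. They showed that such $J$ are the failure counts for which the Poisson shock model of Esary, Marshall and Proschan [4] has a completely monotone, or *strongly decreasing failure rate* (SDFR), survival function. The measure $Q$ must be carried by $(0,2)$, and $J$ is itself discrete SDFR exactly when $Q$ is carried by $(0,1]$. In that case de Finetti's theorem explains how $J$ can arise. Their example with $Q(1,2)>0$ is obtained by calculation, without a mechanism.

Reversible Markov chains supply a mechanism. The length of an excursion of a recurrent reversible chain always has a p.g.f. of the form (1.1), and the mass of $Q$ on $(1,2)$ comes from the negative spectrum. We therefore ask: *which members of the family (1.1) are excursion laws of reversible chains?*

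This is the converse problem for Kendall's spectral representation [5]. Its continuous time counterpart is governed by complete monotonicity (Kingman [6]). In discrete time, negative spectrum separates the even and odd times. The even probabilities form a Hausdorff moment sequence, and the difficulty is to say which odd probabilities can accompany them.

The closest earlier work concerns inequalities for $m_k=\langle f,A^kf\rangle$, where $A$ is symmetric and $A,f$ are non-negative. Take $m_0=1$. Mulholland and Smith [9] and Blakley and Roy [1] proved $m_k\ge m_1^k$. Sağlam [13] proved that $m_k^{1/k}$ increases along each parity class, together with a truncated form of log-convexity. Blekherman and Raymond [2] determined all inequalities between products of the $m_k$, and Wilson [15] gave an explicit criterion in the homogeneous case. Product inequalities cannot answer our question, even to exponential order. They survive replacing $m_k$ by $\sqrt{m_k}$, and the class found below does not.

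We give a necessary and sufficient condition at the exponential scale: time is of order $N$, and factors $e^{o(N)}$ and time shifts $o(N)$ are ignored. The chains may have any countable state space and may vary arbitrarily with $N$. We do not obtain an exact criterion for a single measure $Q$.

## 2. Motivation and main results

A *reversible shock model* is an irreducible recurrent reversible chain $(p_{xy})$ with a failed state $o$, where $p_{oo}=0$. A new device starts at $x$ with probability $p_{ox}$. Each shock causes one transition, and $J$ is the number of shocks needed to reach $o$. Thus $J+1$ is the return time to $o$.

For $x,y\ne o$ put $A_{xy}=\sqrt{p_{xy}p_{yx}}$ and $f_x=\sqrt{p_{ox}p_{xo}}$. Detailed balance and the spectral theorem give

$$
m_k:=P(J=k+1)=\langle f,A^kf\rangle=\int_{(-1,1)}v^k\,\mu(dv). \tag{2.1}
$$

Hence $J$ has the p.g.f. (1.1), with $Q$ the image of $\mu(dv)/(1-v)$ under $y=1-v$.

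We call any non-negative symmetric matrix of $\ell^2$ operator norm at most one a *kernel*. The vectors $f,g,\varphi$ below are non-negative and have norm at most one.

**Definition 2.1.** Let $m_k\in[0,1]$ depend on an integer $N$, which tends to infinity along some sequence.

(i) A function $h:(0,\infty)\to[0,\infty]$ is the *rate* of $(m_k)$ if, for every $t>0$,

$$
\liminf\,(-N^{-1}\log m_{k_N})\ge h(t)\quad\text{whenever } k_N/N\to t,
$$

and the limit equals $h(t)$ for some such sequence $k_N$.

(ii) The *profile* $(h_0,h_1)$ consists of the rates of $m_k1_{\{k\text{ even}\}}$ and $m_k1_{\{k\text{ odd}\}}$.

(iii) The *lower envelope* of a family of functions is the largest lower semicontinuous function below them all. For the empty family it is $+\infty$.

(iv) A *bouquet* is a reversible shock model whose transition graph consists of finitely many cycles meeting only at $o$.

A rate is a $\Gamma$-limit, the local form of a large deviation principle. Rates are lower semicontinuous, and every sequence has a subsequence with a rate (Dal Maso [3], Chapters 6 and 8). The same applies on $[0,\infty)$. In particular, a profile always exists along a subsequence.

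Let $h_0:(0,\infty)\to[0,\infty)$ be concave, and hence non-decreasing. With $h_0'$ its right derivative, put

$$
\rho(s)=e^{-h_0'(s)},\qquad
D(y)=\frac2\pi\int_0^\infty\arccos\min\Big\{1,\frac{\rho(s)}y\Big\}\,ds .
$$

Write $\alpha(x)=\operatorname{arccosh}\max\{x,1\}$. For $0<\lambda\le1$ and $D(\lambda)\le d<\infty$, define

$$
\begin{aligned}
U_{\lambda,d}(z)&=h_0(0+)+\int_0^\lambda\alpha(z/y)\,dD(y)+\{d-D(\lambda)\}\,\alpha(z/\lambda),\\
H_{\lambda,d}(t)&=\sup_{z\ge\lambda}\{U_{\lambda,d}(z)-t\log z\}.
\end{aligned} \tag{2.2}
$$

**Theorem 2.1.** *For $h_0:(0,\infty)\to[0,\infty)$ and $h_1:(0,\infty)\to[0,\infty]$, the following are equivalent.*

*(i) $(h_0,h_1)$ is the profile of (2.1) for a sequence of reversible shock models.*

*(ii) $(h_0,h_1)$ is the profile of (2.1) for a sequence of bouquets.*

*(iii) $h_0$ is concave, and $h_1$ is the lower envelope of a subfamily of the curves $H_{\lambda,d}$ determined by $h_0$.*

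The curve $H_{\lambda,d}$ describes an odd cycle of length about $Nd$. Its edge weights increase away from $o$, on a schedule fixed by $h_0$, and level off at $\lambda/2$. When $h_0\equiv0$ the weights are constant, and $H_{\lambda,d}$ becomes

$$
G_{\lambda,d}(t)=\sup_{\xi\ge0}\{d\xi-t\log(\lambda\cosh\xi)\}
=\begin{cases}t\log(1/\lambda)+tI(d/t),&t\ge d,\\ \infty,&t<d.\end{cases} \tag{2.3}
$$

Here $I(v)=\frac{1+v}2\log(1+v)+\frac{1-v}2\log(1-v)\le v^2$, and $G_{\lambda,0}(0)=0$. This is the rate for a simple random walk, surviving each step with probability $\lambda$, to be at distance $Nd$. Notice that $(0,G_{1,1})$ satisfies (iii), whereas $(0,\frac12G_{1,1})$ does not: a curve (2.3) above $\frac12G_{1,1}$ has $d\ge1$, and so lies above $G_{1,1}$.

For necessity we cut an excursion into short pieces, compare each with a simple random walk, and reassemble them into a cycle. It is convenient to allow arbitrary weights on that cycle at first. Set

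$$
w(x)=\sup_{s>0}\{h_0(s)+s\log x\}=h_0(0+)+\int_0^\infty\log^+\frac{x}{\rho(s)}\,ds .
$$

**Definition 2.2.** A *potential* is specified by $a\ge0$, $\Lambda\in(0,1]$ and a measure $n$ on $(0,\Lambda]$ of finite mass $|n|$, with $\int\log(1/y)\,n(dy)<\infty$. We write

$$
U(z)=a+\int\alpha(z/y)\,n(dy),\qquad H_U(t)=\sup_{z\ge\Lambda}\{U(z)-t\log z\}.
$$

It is *admissible* if $U\ge w$ on $(0,\Lambda]$. It is *simple* if $n$ has finite support containing $\Lambda$.

On $[\Lambda,\infty)$, $U$ is concave in $\log z$. The convex function $H_U$ is infinite below $|n|$, and is finite and continuous on $[|n|,\infty)$. From (2.3),

$$
\inf_t\{G_{\lambda,d}(t)+t\log x\}=d\,\alpha(x/\lambda),\qquad x\ge\lambda, \tag{2.4}
$$

and for $x>\lambda$ the infimum is attained at $t=d(1-\lambda^2/x^2)^{-1/2}$. Suppose $n=\sum d_i\delta_{\lambda_i}$ is a finite sum and $\Lambda=\max\lambda_i$. Convex duality then gives

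$$
H_U(t)=a+\min\Big\{\sum G_{\lambda_i,d_i}(t_i):\ \sum t_i=t\Big\}. \tag{2.5}
$$

The functions (2.2) are admissible potentials with $\Lambda=\lambda$. Indeed, differentiation in $x$ verifies that

$$
\int_\rho^x\alpha(x/y)\,d\Big(\frac2\pi\arccos\frac\rho y\Big)=\log\frac x\rho,\qquad x\ge\rho .
$$

By Tonelli's theorem $w(x)=h_0(0+)+\int\alpha(x/y)\,dD(y)$, and the measure $dD$ has no atoms. Since $w$ is finite near zero, the integrability condition holds. Moreover,

$$
U_{\lambda,d}=w\ \text{ on }(0,\lambda],\qquad U_{\lambda,D(\lambda)}\le w\ \text{ on }(0,\infty). \tag{2.6}
$$

The relation between $w$ and $D$ is the Mhaskar–Rakhmanov–Saff equation of weighted potential theory [12].

Our first comparison is made for Poisson shocks, where time can be stretched continuously. Put $\ell(\sigma,j)=\inf_{\zeta\in\mathbb R}(\sigma\cosh\zeta-j\zeta)$ for $\sigma>0$. Elementary calculations give

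$$
\ell(\sigma,\sigma\sinh\xi)=\sigma\cosh\xi\,(1-\xi\tanh\xi),\qquad
\sigma\,\partial_\sigma\ell=\sqrt{\sigma^2+j^2},
$$

$$
\ell(\lambda\tau,d)=\max_{t\ge0}\{t\log(e\tau/t)-G_{\lambda,d}(t)\}. \tag{2.7}
$$

The maximum in (2.7) is attained at $t=\sqrt{d^2+\lambda^2\tau^2}$.

The next proof uses the Schrödinger bridge [8]. The comparison of bridges of different durations by entropy follows the idea of [13], and a similar Jensen step for $\xi\tanh\xi$ occurs in [14].

**Lemma 2.1.** *Let $A$ be a kernel and let $u(t)=\langle f,e^{tA}g\rangle$ be non-constant. For every $T>0$ there are $\lambda\in(0,1]$ and $d\ge0$ such that $\log u(t)\ge\ell(\lambda t,d)$ for all $t>0$, with equality at $T$. They satisfy $\sqrt{d^2+\lambda^2T^2}=Tu'(T)/u(T)$.*

*Proof.* The bound $\lambda\le1$ will follow from $\log u(t)\le t$ on letting $t\to\infty$. The norm of $A$ is not otherwise used, so we may rescale to $T=1$. Assume first that the state space is finite and all entries of $A,f,g$ are positive.

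Let $f_s=e^{sA}f$ and $g_s=e^{sA}g$. For $0\le s\le1$, $\nu_s=f_sg_{1-s}/u(1)$ is a probability vector. Define

$$
\psi_s=\log\frac{f_{ts}}{\sqrt{\nu_s}},\qquad
\zeta_{xy}=\psi_s(y)-\psi_s(x),\qquad
\sigma_{xy}=A_{xy}\sqrt{\nu_s(x)\nu_s(y)},
$$

and let $\xi_{xy}$ be the value of $\zeta_{xy}$ when $t=1$. Then $\partial_s\nu_s(x)=2\sum_y\sigma_{xy}\sinh\xi_{xy}$. By symmetry,

$$
\frac d{ds}\langle\nu_s,\psi_s\rangle
=\sum_{x,y}\sigma_{xy}(t\cosh\zeta_{xy}-\zeta_{xy}\sinh\xi_{xy})
\ge\sum_{x,y}\ell(t\sigma_{xy},\sigma_{xy}\sinh\xi_{xy}).
$$

Jensen's inequality gives $\log u(t)\ge\langle\nu_1,\log(f_tg/\nu_1)\rangle$. It also gives

$$
B:=-\langle\nu_0,\log(f/\sqrt{\nu_0})\rangle-\langle\nu_1,\log(g/\sqrt{\nu_1})\rangle\ge0 .
$$

Consequently

$$
\log u(t)\ge F(t):=-B+\int_0^1\sum_{x,y}\ell(t\sigma_{xy},\sigma_{xy}\sinh\xi_{xy})\,ds,
$$

with equality at $t=1$.

Put $c=F'(1)=u'(1)/u(1)$ and $q=\operatorname{sech}\xi$. Let $E$ denote averaging over $(s,x,y)$ with the probability weights $\sigma\cosh\xi/c$, and define $\chi(\operatorname{sech}\xi)=\xi\tanh\xi$. Then

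$$
F(1)=c-B-cE\chi(q),\qquad tF'(t)=cE\sqrt{1+(t^2-1)q^2}.
$$

The function $\chi$ is a decreasing convex bijection from $(0,1]$ to $[0,\infty)$. Indeed $-\chi'(q)=\cosh\xi+\xi/\sinh\xi$, whose derivative in $\xi>0$ is $\cosh\xi\,(\sinh\xi\cosh\xi-\xi)/\sinh^2\xi>0$.

Define $q_*$ by $\chi(q_*)=1-F(1)/c$. This value is at least $\chi(Eq)$, so $q_*\le Eq$. Take $\lambda=cq_*$, $d=c\sqrt{1-q_*^2}$ and $F_*(t)=\ell(\lambda t,d)$. Then

$$
F_*(1)=F(1),\qquad tF_*'(t)=c\sqrt{1+(t^2-1)q_*^2}.
$$

The square root is convex and increasing in $q$ when $t>1$, and concave and decreasing when $t<1$. Thus $F'\ge F_*'$ for $t>1$ and $F'\le F_*'$ for $t<1$, which proves $F\ge F_*$.

Finally, $\lambda$ and $d$ are continuous functions of $u(1)$ and $u'(1)$. The general case follows by finite truncation and positive perturbation. $\square$

As in [11], a conclusion about Poisson shocks does not transfer directly to a fixed number of shocks. It does transfer to a random number with a prescribed mean.

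**Lemma 2.2.** *Let $\gamma$ be the rate on $[0,\infty)$ of a sequence $b_k=\langle\varphi,A^k\varphi'\rangle$, with $A$ a kernel. Suppose $\gamma(\eta)<\infty$ for some $\eta>0$. Then there is a curve $G=G_{\lambda,d}$, with $\lambda\le1$, $d\le\eta$ and $G(\eta)\le\gamma(\eta)$, having the following property. For every $t\ge d$, some non-negative random variable $T$ with at most two values satisfies*

$$
ET=t,\qquad E\gamma(T)+E\{T\log(T/t)\}\le G(t). \tag{2.8}
$$

*For $t=0$ the logarithmic term is read as zero.*

*Proof.* Halve both vectors, and add an isolated state at which $A=1$ and both vectors equal $e^{-N^2}$. This preserves $\gamma$ and makes every $b_k$ positive. For $u(\tau)=\sum b_k\tau^k/k!$, the function $\tau u'/u$ now takes all positive values.

Choose $k=k_N$ attaining the rate $\gamma(\eta)$, and apply Lemma 2.1 at the point $\tau_N$ where $\tau u'/u=k$. By (2.7) and Stirling's formula, the resulting parameters satisfy

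$$
G_{\lambda_N,d_N}(k)=k\log(e\tau_N/k)-\log u(\tau_N)\le-\log b_k+O(\log k).
$$

Along a subsequence, therefore, $\lambda_N\to\lambda>0$ and $d_N/N\to d\le\eta$, with $G(\eta)\le\gamma(\eta)$.

For every $\tau>0$, Lemma 2.1 and the definition of a rate give

$$
\ell(\lambda\tau,d)\le\limsup N^{-1}\log u(N\tau)\le\sup_{t\ge0}\{t\log(e\tau/t)-\gamma(t)\}.
$$

In the second inequality, terms with $k/N$ large are negligible because $b_k\le1$.

Put $\Psi(t)=\gamma(t)+t\log(t/e)$. Comparison with (2.7) and convex conjugation show that $\Psi^{**}(t)\le G(t)+t\log(t/e)$. Since $\Psi$ is lower semicontinuous and superlinear, each finite value of $\Psi^{**}$ is attained by a convex combination of at most two points ([10], Corollary 3.47). This is (2.8). $\square$

We shall remove the randomness by using many short pieces. For this we must be able to change their durations independently, and to traverse them backwards. The next lemma allows both. It is an analogue, for long blocks, of the folding of walks in [2, 7].

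**Lemma 2.3.** *Let $m_k=\langle f,A^kf\rangle$, with $A$ a kernel, have profile $(h_0,h_1)$. Suppose $h_1(t_0)<\infty$, and fix $L\ge1$. There are $a',a''\ge0$ and rates $\gamma_1,\dots,\gamma_L$ of the kind in Lemma 2.2 such that*

$$
a'+a''+\sum_{i=1}^L\gamma_i(t_0/L)\le h_1(t_0), \tag{2.9}
$$

*and the following holds. Take any nearest neighbour walk on $\{0,\dots,L\}$. Give its steps non-negative durations with sum $s>0$, and charge $\gamma_i(\tau)$ for a step of duration $\tau$ between $i-1$ and $i$. Let $c$ be the total charge. Then:*

*(a) $\frac12h_0(2s)\le a'+c$ if the walk starts at $0$;*

*(b) $\frac12h_0(2s)\le a''+c$ if it starts at $L$;*

*(c) $h_1(s)\le a'+c+a''$ if it goes from $0$ to $L$.*

*Proof.* Replace $A$ by $\left(\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right)$, and let $f,g$ be the copies of the original vector on the two sides. Write $f_j=A^jf$ and $g_j=A^jg$. Then

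$$
\|f_j\|^2=\|g_j\|^2=m_{2j},\qquad \langle f_j,g\rangle=m_j1_{\{j\text{ odd}\}}.
$$

Choose odd $k$ attaining the rate $h_1(t_0)$, and put $m=m_k$ and $k_i=\lfloor ik/L\rfloor$. Give $(X_0,\dots,X_L)$ the distribution

$$
m^{-1}f(x_0)\prod_{i=1}^LA^{k_i-k_{i-1}}(x_{i-1},x_i)\,g(x_L).
$$

Its marginals are $\nu_i=f_{k_i}g_{k-k_i}/m$.

For an integer $M\ge2$, divide $[0,MN)$ into $M^2$ equal windows $W$. The *test vectors* at level $i$ are $f_{k_i}$ and all the sums $f_W=\sum_{j\in W}f_j$ and $g_W=\sum_{j\in W}g_j$. Divide $[0,\infty)$ into the bottom range $[0,e^{-MN})$, the top range $[e^{MN},\infty)$, and $2M^2$ intervals whose endpoints have ratio $e^{N/M}$. Classify each $x$ with $\nu_i(x)>0$ by the ranges containing $v(x)/\sqrt{\nu_i(x)}$, as $v$ runs over the test vectors.

The number of classes depends only on $M$. If $M\to\infty$ slowly enough, there are therefore classes $S_i$ with

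$$
P(X_i\in S_i\text{ for all }i)\ge1/N .
$$

Put $\varphi_i=\sqrt{\nu_i}\,1_{S_i}$, so that $1/N\le\|\varphi_i\|^2\le1$. Test vectors have norm at most $N$, so the top range does not occur on $S_i$. Thus every test vector $v$ at level $i$ satisfies

$$
\langle v,\varphi_i\rangle\ge e^{-MN}\quad\Longrightarrow\quad
v\ge e^{-N/M}\langle v,\varphi_i\rangle\,\varphi_i\ \text{ pointwise}. \tag{2.10}
$$

On $S_i$ we have $f_{k_i}g_{k-k_i}=m\varphi_i^2$. For large $N$ the bottom range cannot occur for $f_{k_i}$, since it would force $\|g_{k-k_i}\|>1$. Hence there are $c_i>0$ such that, uniformly on $S_i$,

$$
f_{k_i}=e^{o(N)}c_i\varphi_i,\qquad g_{k-k_i}=e^{o(N)}(m/c_i)\varphi_i .
$$

The inequality $P(X_{i-1}\in S_{i-1},X_i\in S_i)\ge1/N$ now gives

$$
\langle\varphi_{i-1},A^{k_i-k_{i-1}}\varphi_i\rangle\ge e^{-o(N)}c_i/c_{i-1}.
$$

Also $\langle f,\varphi_0\rangle\ge e^{-o(N)}c_0$ and $\langle g,\varphi_L\rangle\ge e^{-o(N)}m/c_L$. The product of these $L+2$ numbers is at least $me^{-o(N)}$, and each is at most one.

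Pass to a subsequence on which $\langle f,\varphi_0\rangle=e^{-N(a'+o(1))}$, $\langle g,\varphi_L\rangle=e^{-N(a''+o(1))}$, and each $\langle\varphi_{i-1},A^j\varphi_i\rangle$ has a rate $\gamma_i$. This proves (2.9).

We claim that, for a walk from $0$ to $i$ of duration $s$ and finite charge $c$, some integers $j$ with $j/N\to s$ satisfy

$$
\langle f_j,\varphi_i\rangle\ge e^{-N(a'+c+o(1))}.
$$

This holds for the empty walk. If it holds for a given walk, then (2.10), applied to the window containing $j$, yields

$$
f_W\ge e^{-N(a'+c+o(1))}\varphi_i. \tag{2.11}
$$

To add a step to a neighbour $i'$, choose $j'$ attaining the rate for that step. Apply $A^{j'}$ to (2.11) and take the inner product with $\varphi_{i'}$. By symmetry of $A$, this works in either direction. Retaining the largest of the at most $N$ terms on the left completes the induction.

Now (a) follows from $m_{2j}\ge\langle f_j,\varphi_i\rangle^2$, and (b) is symmetric. For (c), take the inner product of (2.11) with $g$. $\square$

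These lemmas lead to the main necessary condition.

**Theorem 2.2.** *Let $m_k=\langle f,A^kf\rangle$, with $A$ a kernel, have profile $(h_0,h_1)$ with $h_0$ finite. Then $h_0$ is concave. Whenever $h_1(t_0)<\infty$, there is an admissible potential $U$ such that $H_U\ge h_1$ everywhere and $H_U(t_0)=h_1(t_0)$.*

*Proof.* The sequence $m_{2j}=\|A^jf\|^2$ is non-increasing and log-convex. The linear interpolants of $2j/N\mapsto-N^{-1}\log m_{2j}$ are thus non-negative, non-decreasing and concave. As $h_0$ is finite, they are locally uniformly Lipschitz on $(0,\infty)$ and converge to $h_0$. So $h_0$ is concave.

For each $L$, apply Lemma 2.3, and then Lemma 2.2 with $\eta=t_0/L$. We obtain curves $G_i=G_{\lambda_i,d_i}$ with $d_i\le\eta$ and

$$
a'+a''+\sum G_i(\eta)\le h_1(t_0). \tag{2.12}
$$

All these quantities depend on $L$, and all limits below are as $L\to\infty$.

*Step 1: replacing $\gamma_i$ by $G_i$.* Let $r\le L$ and $t_1,\dots,t_r\ge0$ depend on $L$, with $\sum t_i\to s>0$. We show that

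$$
\tfrac12h_0(2s)\le\liminf\Big\{a'+\sum_{i\le r}G_i(t_i)\Big\}, \tag{2.13}
$$

and, when $r=L$,

$$
h_1(s)\le\liminf\Big\{a'+a''+\sum_{i\le L}G_i(t_i)\Big\}. \tag{2.14}
$$

The mirror image of (2.13), starting from $L$, has the same proof.

Passing to a subsequence, assume that the expression in braces has a finite limit. Walk from $0$ to $r$, planning time $t_i$ for the $i$th edge. If $t_i\ge3\sqrt\eta$, cross that edge an odd number $p$ of times instead, choosing $p$ so that each crossing has planned time $t_i/p\in[\sqrt\eta,3\sqrt\eta)$. Since $pd_i/t_i\le\sqrt\eta$,

$$
pG_i(t_i/p)\le G_i(t_i)+\eta t_i .
$$

All planned times $s_j$ are now below $3\sqrt\eta$.

Choose actual durations $T_j$ independently according to (2.8), with means $s_j$. Both terms on the left of the inequality in (2.8) are non-negative. The expected total charge is therefore at most $\sum G_i(t_i)+o(1)$. Since $T\log^-(T/s_j)\le s_j$, we also have

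$$
\sum_jE\{T_j\log^+(T_j/s_j)\}\le C
$$

for a constant $C$. For $R>1$ it follows that

$$
\sum_jE(T_j;\,T_j>Rs_j)\le\frac C{\log R},\qquad
\operatorname{Var}\sum_jT_j1_{\{T_j\le Rs_j\}}\le3R\sqrt\eta\sum_js_j .
$$

Hence $\sum T_j\to s$ in probability. Charges are non-negative, so some outcome has duration $s+o(1)$ and charge at most $\sum G_i(t_i)+o(1)$. Lemma 2.3 and lower semicontinuity prove (2.13) and (2.14).

*Step 2: the limiting potential.* Let $U_L$ have constant $a'+a''$, measure $n_L=\sum d_i\delta_{\lambda_i}$, and $\Lambda_L=\max\lambda_i$. By (2.5) and (2.12), $H_{U_L}(t_0)\le h_1(t_0)$. Taking $z=\Lambda_L$ and $z=1$ in its definition gives

$$
\Lambda_L\ge e^{-h_1(t_0)/t_0},\qquad
b_L:=a'+a''+\int\log(1/y)\,n_L(dy)\le h_1(t_0).
$$

Also $|n_L|\le t_0$. Along a subsequence, $\Lambda_L\to\Lambda>0$, $b_L\to b$, and $n_L\to n$ weakly on $[0,1]$. By lower semicontinuity, $a:=b-\int\log(1/y)\,n(dy)\ge0$. Thus $(a,\Lambda,n)$ defines a potential $U$.

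The function $\alpha(z/y)-\log(1/y)$ extends continuously to $y=0$, so $U_L\to U$ locally uniformly. In particular, $H_U(t_0)\le h_1(t_0)$.

For $z\ge1$ we have $U_L(z)\le b_L+|n_L|\log(2z)$. When $t>|n|$, this confines the suprema defining $H_{U_L}(t)$ to a bounded set, and so $H_{U_L}(t)\to H_U(t)$. By (2.5) and (2.14), $h_1(t)\le H_U(t)$. This inequality extends to $t=|n|$ by lower semicontinuity, and it is trivial for $t<|n|$.

*Step 3: admissibility.* Fix $x<\Lambda$ and $s>0$. For large $L$, let $r$ be the first index with $\lambda_r\ge x$. Put

$$
t_i^*=d_i(1-\lambda_i^2/x^2)^{-1/2}\quad(i<r),\qquad t_r^*=\infty .
$$

Let $q\le r$ be the first index with $\sum_{i\le q}t_i^*\ge s$, and set $\tau=s-\sum_{i<q}t_i^*$.

Spend time $t_i^*$ on each edge $i<q$. By (2.4), $G_i(t_i^*)+t_i^*\log x=d_i\alpha(x/\lambda_i)$. If $\tau<\sqrt\eta$, stop there. Otherwise spend the remaining time $\tau$ on edge $q$. In that case $1-\lambda_q^2/x^2\le\eta$: this is clear if $q=r$, and for $q<r$ the left side equals $(d_q/t_q^*)^2\le(\eta/\tau)^2$. Therefore

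$$
G_q(\tau)+\tau\log x\le\tau\{\log(x/\lambda_q)+\eta\}\le o(1).
$$

In either case, (2.13) gives

$$
\tfrac12h_0(2s)+s\log x\le\liminf\Big\{a'+\sum_{i<r}d_i\alpha(x/\lambda_i)\Big\}.
$$

Starting from $L$ gives the corresponding bound with $a''$ and indices greater than $r$. Adding the two, we obtain $h_0(2s)+2s\log x\le U(x)$. By continuity this also holds at $x=\Lambda$. Taking the supremum over $s$ proves admissibility. $\square$

Why do two parameters suffice, when a potential involves an arbitrary measure? The next two lemmas answer this.

**Lemma 2.4.** *If $U$ is admissible, then $H_U$ is the lower envelope of curves $H_{U_p}$, $p\ge1$, with each $U_p$ simple and admissible.*

*Proof.* Move the mass of $n$ from $y$ to $\bar y=(\Lambda/p)\lceil py/\Lambda\rceil$, and add mass $1/p$ at $\Lambda$. Increase $a$ by $\varepsilon_p=\int\alpha(\bar y/y)\,n(dy)$, which tends to zero by dominated convergence.

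Since $\alpha(uv)\le\alpha(u)+\alpha(v)$, the resulting potential satisfies $U_p\ge U$. For $z\ge\Lambda$ it also satisfies $U_p(z)\le U(z)+\varepsilon_p+p^{-1}\log(2z/\Lambda)$. Hence $H_{U_p}\ge H_U$ and $H_{U_p}(t+1/p)\le H_U(t)+o(1)$. $\square$

**Lemma 2.5.** *If $U$ is simple and admissible, then $H_U$ is the lower envelope of a subfamily of the curves (2.2).*

*Proof.* By continuity it suffices to find, for each $t_0>|n|$, a curve above $H_U$ that touches it at $t_0$. Since $zU'(z)$ decreases from $\infty$ to $|n|$ on $(\Lambda,\infty)$, the supremum defining $H_U(t_0)$ is attained at some $z_0>\Lambda$. We shall find $\lambda\le\Lambda$ and $d$ for which $V=U-U_{\lambda,d}$ satisfies

$$
V(z_0)=V'(z_0)=0,\qquad V\le0\ \text{ on }[\Lambda,\infty). \tag{2.15}
$$

Then $H_{\lambda,d}\ge H_U$, and concavity in $\log z$ gives equality at $t_0$.

For $\lambda\le\kappa\le\Lambda$, the function

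$$
\Phi(Z)=\frac{V(\sqrt Z)}{\sqrt{Z(Z-\kappa^2)}},\qquad Z>\Lambda^2,
$$

continues analytically to $\mathbb C\setminus(-\infty,\Lambda^2]$. Its numerator is bounded on bounded sets and is $O(\log|Z|)$ at infinity. The upper boundary value of $\operatorname{arccosh}(\sqrt Z/y)$ at a real point $X$ is real for $X>y^2$, equals $i\arccos(\sqrt X/y)$ for $0<X<y^2$, and has imaginary part $\pi/2$ for $X<0$. Cauchy's formula therefore gives $\Phi(Z)=\int_{-\infty}^{\Lambda^2}\omega(X)(Z-X)^{-1}dX$, where

$$
\pi\sqrt{|X(X-\kappa^2)|}\;\omega(X)=
\begin{cases}
\frac\pi2(|n|-d),&X<0,\\
V(\sqrt X),&0<X<\kappa^2,\\
-\int_{y>\sqrt X}\arccos(\sqrt X/y)\,n(dy),&\kappa^2<X<\Lambda^2 .
\end{cases}
$$

Put $Z_0=z_0^2$. We draw two consequences.

(A) *If $V\ge0$ on $(0,\Lambda]$ and $V(z_0)=0$, then $V'(z_0)\le0$.* Take $\kappa=\Lambda$. Then $\omega\ge0$ for $X>0$, and $\Phi(Z_0)=0$ forces $\omega\le0$ for $X<0$. Thus

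$$
Z_0\Phi'(Z_0)=Z_0\Phi'(Z_0)+\Phi(Z_0)=-\int\frac{X\omega(X)}{(Z_0-X)^2}\,dX\le0 .
$$

(B) *If $V(z_0)=V'(z_0)=0$, then (2.15) holds.* Take $\kappa=\lambda$. The density $\tilde\omega=\omega/(Z_0-X)^2$ integrates affine functions to zero. It is non-negative on $(0,\lambda^2)$, by (2.6) and admissibility, and non-positive on $(\lambda^2,\Lambda^2)$. Testing against $\lambda^2-X$ shows that it is non-positive for $X<0$.

For $Z>\Lambda^2$ we have $\Phi(Z)=\int K\tilde\omega\,dX$, where $K(X)=(Z_0-X)^2/(Z-X)$ is convex. Subtract from $K$ the affine function that agrees with it at $0$ and $\lambda^2$. The difference has the opposite sign to $\tilde\omega$, so $\Phi(Z)\le0$.

It remains to produce a double zero. Consider

$$
R(\lambda)=h_0(0+)+\int_0^\lambda\alpha(z_0/y)\,dD(y).
$$

Since $w(\Lambda)<\infty$, this non-decreasing function is finite and continuous on $(0,\Lambda)$. It is left continuous at $\Lambda$, and $R(0+)=h_0(0+)<U(z_0)$. Let $\lambda^*$ be the largest $\lambda\le\Lambda$ with $R(\lambda)\le U(z_0)$. For $0<\lambda\le\lambda^*$ choose

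$$
d=D(\lambda)+\frac{U(z_0)-R(\lambda)}{\alpha(z_0/\lambda)} .
$$

Then $d$ is finite, $V(z_0)=0$, and $V'(z_0)$ is continuous in $\lambda$.

As $\lambda\to0$ we have $d\to0$, so $V'(z_0)\to U'(z_0)>0$. At $\lambda^*$, either $\lambda^*=\Lambda$ or $d=D(\lambda^*)$. In both cases (2.6) gives $V\ge0$ on $(0,\Lambda]$, so $V'(z_0)\le0$ by (A). The intermediate value theorem and (B) complete the proof. $\square$

For sufficiency, we first build a single cycle, with the failed state removed.

**Lemma 2.6.** *Let $U$ be simple and admissible. For each $N$ there are a kernel on a finite path and a vector supported on its two ends such that $m_k1_{\{k\text{ odd}\}}$ has rate $H_U$, and, for every $k\ge1$,*

$$
m_k\le(k+1)^3\begin{cases}e^{-NH_U(k/N)},&k\text{ odd},\\ e^{-Nh_0(k/N)},&k\text{ even}.\end{cases}
$$

*Proof.* Write $n=\sum d_i\delta_{\lambda_i}$, with $d_i>0$ and $\lambda_1<\dots<\lambda_p=\Lambda$. Lay down $\lceil Nd_i/2\rceil$ edges of weight $\lambda_i/2$, successively for $i=1,\dots,p$. Follow these by one edge of weight $\Lambda/2$, and then by the earlier edges in reverse order. The length $l$ of the path is odd. Take $f=\frac12e^{-Na/2}(\delta_0+\delta_l)$, and denote the weight of the $j$th edge by $y_j/2$.

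Consider the restriction $A_j$ to $\{0,\dots,j\}$, where $y_1\le\dots\le y_j\le z$. Put $\alpha_i=\alpha(z/y_i)$ and $\psi(i)=\exp(\alpha_1+\dots+\alpha_i)$. Then

$$
\frac{A_j\psi(i)}{\psi(i)}=\frac z2(1-\tanh\alpha_i)+\frac z2(1+\tanh\alpha_{i+1})\le z,
$$

with one term omitted at each end. Hence

$$
A_j^k(0,j)\le z^k\exp\Big\{-\sum_{i\le j}\alpha(z/y_i)\Big\}. \tag{2.16}
$$

Let $c=(l+1)/2$. Cut a walk from $0$ to $l$ at its first and last visits to $c$. For $z\ge\Lambda$, bound the outer pieces by (2.16) and the middle piece by $\|A\|\le z$. For odd $k$ this gives $m_k\le(k+1)^2z^ke^{-NU(z)}$, and we optimize over $z$.

For a closed walk at $0$, let $j$ be the smaller of $c$ and its farthest vertex. The walk uses only edges of weight at most $y_j/2$. Cut it at its first and last visits to $j$, and use (2.16) with $z=y_j$. Summing over $j\le k$, we find for even $k$ that

$$
m_k\le(k+1)^3\max_{x\le\Lambda}x^ke^{-NU(x)}\le(k+1)^3e^{-Nh_0(k/N)},
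$$

by admissibility.

For the lower bound, choose minimizing $t_i$ in (2.5). Count the walks that cross the $2p$ homogeneous stretches in turn, spending $Nt_i/2+O(1)$ steps inside each stretch of weight $\lambda_i/2$. If $j/k$ is bounded below, the number of $k$-step walks from $0$ to $j\le k$ confined to $[0,j]$ is $2^ke^{-kI(j/k)+o(k)}$, subject to parity. To see this, begin and end with $\varepsilon k$ forward steps, note that most bridges in between stay within $o(k)$ of a straight line, and let $\varepsilon\to0$. These walks contribute $e^{-NH_U(t)+o(N)}$, as required. $\square$

*Proof of Theorem 2.1.* Clearly (ii) implies (i). Theorem 2.2 and Lemmas 2.4 and 2.5 show that (i) implies (iii).

Assume (iii). By (2.6), Lemma 2.4 and separability, $h_1$ is the lower envelope of countably many $H_U$ with $U$ simple and admissible. Take the corresponding paths from Lemma 2.6.

For each rational $s>0$, put $x=\rho(s)$ and take also a path with two edges of weight $x/\sqrt2$, with $f=(e^{-Nw(x)}/2)^{1/2}$ at both ends. This path has $m_k=e^{-Nw(x)}x^k1_{\{k\text{ even}\}}$. Its even rate is a tangent line to $h_0$ at $s$.

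Form the direct sum of the first $N$ paths of each kind, or all of them if there are fewer. Multiply its kernel by $1-1/N$ and its vector by $e^{-\sqrt N}$. For large $N$,

$$
\sum_km_k\le2N^2e^{-2\sqrt N}<1 .
$$

Add a single edge of weight $1-e^{-N^2}$, with $f$ constant on its two ends and chosen so that $\sum_km_k=1$. Put $\hat h(0)=0$ and $\hat h(k)=h_{k\bmod2}(k/N)$ for $k\ge1$. Then

$$
m_k\le2N(k+1)^3e^{-2\sqrt N}e^{-N\hat h(k)}+e^{-N^2}. \tag{2.17}
$$

By (2.17), every subsequential profile is at least $(h_0,h_1)$. It is also lower semicontinuous and lies below the rates of every component. It therefore equals $(h_0,h_1)$.

Finally, let $\psi=\sum_kA^kf$, which is strictly positive, and define

$$
p_{xy}=A_{xy}\psi_y/\psi_x,\qquad p_{xo}=f_x/\psi_x,\qquad p_{ox}=f_x\psi_x .
$$

This matrix is stochastic, and is reversible for the weights $\psi_x^2$, with weight one at $o$. Each path closes up through $o$ to form a cycle. We have a bouquet with the required probabilities (2.1). $\square$

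The reduction to cycles can also be stated for an individual model.

**Corollary 2.1.** *For every $\varepsilon\in(0,1)$ there is an $N_0$ with the following property. Given $N\ge N_0$ and any reversible shock model with probabilities $m_k$, there is a bouquet with probabilities $m_k'$ such that, for $\varepsilon N\le k\le N$,*

$$
m_k\le e^{\varepsilon N}\max\{m_j':\ |j-k|\le\varepsilon N,\ j\equiv k\ (\mathrm{mod}\ 2)\}+e^{-N/\varepsilon},
$$

*and the same holds with $m$ and $m'$ exchanged.*

*Proof.* Otherwise take counterexamples with $N\to\infty$, and pass to a subsequence with a profile. If $h_0$ is finite, the preceding proof supplies bouquets with that profile. If $h_0$ is infinite somewhere, then log-convexity and $m_{2j+1}\le m_{2j}$ make both rates identically infinite, and the single edge of weight $1-e^{-N^2}$ supplies such bouquets.

Along a further subsequence, the violating indices have a fixed parity and $k/N\to t\in[\varepsilon,1]$. The common rate at $t$ is at most $1/\varepsilon$. A sequence attaining it for the other model contradicts the violation. $\square$

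Is reversibility a real restriction on (1.1) at this scale? It is, even when $h_1(t)/t$ decreases, as the monotonicity theorem of [13] requires.

**Counterexample.** Suppose that $(0,h_1)$ satisfies (iii), and that $h_1$ is finite and twice continuously differentiable near $t$. By compactness, some $G_{\lambda,d}$ touches $h_1$ from above at $t$. Here $d<t$, since $d=t$ would give slope $-\infty$. Comparing derivatives, with $v=d/t$, we obtain

$$
t\,h_1''(t)\le\frac{v^2}{1-v^2},\qquad\text{where}\quad v\operatorname{artanh}v=\frac{h_1(t)}t-h_1'(t). \tag{2.18}
$$

Fix a small rational $\varepsilon>0$. When $\varepsilon N$ is an integer,

$$
b_k=e^{-2N}\{\varepsilon^2+(1-2e^{-k/N})^2\}^{\varepsilon N}
$$

is the moment sequence of a signed measure on $(0,1]$ of total variation at most $e^{-2N}10^{\varepsilon N}\le1$. Keep its positive part, reflect its negative part to a positive measure on $[-1,0)$, and add $\frac12(\delta_1+\delta_{-1})$. The result has odd moments $b_k>0$ and even moments in $[1,2]$.

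Shrink the support by the factor $1-1/N$, and normalize the moments to have sum one. As after (2.1), this defines a p.g.f. (1.1). The normalizing factor lies between $1$ and $2N$, so the profile is

$$
h_0=0,\qquad h_1(t)=2-\varepsilon\log\{\varepsilon^2+(1-2e^{-t})^2\}.
$$

Since $t|h_1'(t)|\le2te^{-t}<1<h_1(t)$, the ratio $h_1(t)/t$ decreases. At the point where $1-2e^{-t}=2\varepsilon$, however, $h_1/t-h_1'$ stays bounded as $\varepsilon\to0$, while $h_1''\sim6/(25\varepsilon)$. Thus (2.18) fails for small $\varepsilon$. These p.g.f.s give SDFR lifetimes under Poisson shocks, yet no reversible shock models match them even to exponential order.

We finish with the return probabilities that appear in Kendall's representation. They require just one further condition.

**Theorem 2.3.** *A pair $(h_0,h_1)$ with $h_0$ finite is the profile of the $k$-step return probabilities $p^{(k)}_{oo}$ of a sequence of reversible chains if and only if it satisfies Theorem 2.1(iii) and*

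$$
h_1(s+t)\le h_0(s)+h_1(t),\qquad s,t>0. \tag{2.19}
$$

*Every such pair is attained by bouquets.*

*Proof.* We have $p^{(k)}_{oo}=\langle\delta_o,A^k\delta_o\rangle$, where $A_{xy}=\sqrt{p_{xy}p_{yx}}$ on the whole state space. Theorem 2.2 and Lemmas 2.4 and 2.5 give (iii). The inequality $p_{oo}^{(j+k)}\ge p_{oo}^{(j)}p_{oo}^{(k)}$ gives (2.19).

Conversely, use the bouquets satisfying (2.17). Since $p_{oo}^{(k+2)}\ge m_k$, only an upper bound is needed. Admissibility implies $h_1\ge h_0$. Together with the concavity of $h_0$ and (2.19), this makes $\hat h$ subadditive.

For $j=O(N)$ and large $N$, (2.17) gives $m_j\le e^{-\sqrt N}\max\{e^{-N\hat h(j)},e^{-N^2/2}\}$. Decomposing a closed walk of length $k=O(N)$ into $r$ excursions, we obtain

$$
p_{oo}^{(k)}\le\sum_{1\le r\le k/2}\big(ke^{-\sqrt N}\big)^r\max\big\{e^{-N\hat h(k-2r)},\,e^{-N^2/2}\big\}.
$$

Terms with $r>N^{2/3}$ are superexponentially small in $N$. In the other terms, $k-2r=k+o(N)$ has the same parity as $k$. Lower semicontinuity of $h_0$ and $h_1$ gives the required bound. $\square$
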